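# Limits of threshold rules and of efficient design in two-sensor sequential detection with signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential detection problem with two sensors, a binary hypothesis and conditionally independent observations is considered. The sender stops by time $T$ and transmits one bit, and the receiver decides on the hypothesis. The cost is the error probability plus linear operating costs. The sender's observations are i.i.d. under any fixed pair of distinct, strictly positive rational distributions on a finite alphabet. The receiver's finite-alphabet statistics are part of the instance. It is known that four thresholds per time step suffice for the sender. We determine how far this result can be improved, both as a description of good strategies and as a means of finding them. First, allowing only two or three thresholds multiplies the optimal cost by $\exp(\Theta(\sqrt T))$ in the worst case. Second, for some $c>0$, approximating the optimal cost within a factor $\exp(cT^{1/4})$ is NP-hard, even if the receiver's observations are also i.i.d. Third, the exponent $1/4$ is sharp: a polynomial-time algorithm finds strategies within a factor $\exp(O(T^{1/4}\log T))$ of optimal.

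## I. Introduction

Structural results in decentralized detection reduce a search over decision functions to a search over thresholds. Two questions remain after such a reduction: whether fewer thresholds would do, and whether good thresholds can be found efficiently.

For *static* problems with two sensors and binary messages, the answers are classical. Under conditional independence each sensor uses a likelihood ratio threshold [6], so on finite alphabets an optimum can be found by enumeration. Without conditional independence, Tsitsiklis and Athans showed that the problem is NP-hard [7].

In *sequential* problems without communication, two thresholds per time step are optimal [4], [5]. With communication, the time at which a sensor stops is itself a message. Nayyar and Teneketzis proved that four thresholds then suffice, first for two sensors and stars [2], [3], and later for arbitrary networks [1]. Their examples, with horizons two and three, show that the classical rule can be suboptimal. The improved rules in these examples have at most three thresholds. The same papers give dynamic programs for best responses, and [2] gives a sequential decomposition of the global problem. Global optimization is described in [1], [2] as difficult because it is non-convex. We know of no earlier hardness theorem for this two-sensor problem, and the reduction in [7] needs dependent observations.

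### A. Contributions

We study one sender and one receiver, with the sender's i.i.d. finite-alphabet model fixed as in Section II. Each result holds for every such model, for example a binary symmetric channel with crossover probability $1/3$.

1. Two thresholds are always within a factor $e^{O(\sqrt T)}$ of optimal. On some instances, coming within $e^{c\sqrt T}$ requires all four thresholds at $\Omega(\sqrt T)$ different times (Theorem 1).
2. Approximation within $e^{cT^{1/4}}$ is NP-hard (Theorem 2).
3. Approximation within $e^{O(T^{1/4}\log T)}$ is possible in polynomial time (Theorem 3).

The proofs treat signaling as a covering problem in which later messages cover more. Related problems include non-uniform $k$-center [9] and burning points on a line [10]. Our algorithm uses the classical trade-off curve for error exponents [13] and adapts the necklace-splitting method of Alon and Graur [11]. Its dynamic program was suggested by funnel splitting for shortest paths in polygons [14].

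### B. Organization

Section II gives the model, and Section III builds the instances used in both lower bounds. Sections IV–VI contain the three theorems. Section VII discusses their scope. Longer proofs are in the appendices.

### C. Notation

$P_h$ and $E_h$ denote probability and expectation given $H=h$. The letters $c,C$ and the constants in $O(\cdot)$ are positive and depend only on the sender's model. Logarithms are natural unless marked.

## II. Problem formulation

### A. Communication and decision model

The hypothesis $H\in\{0,1\}$ has prior $P(H=0)=p_0\in(0,1)$. Sensor 2, the sender, observes $Y_1,\dots,Y_T$. Sensor 1, the receiver, observes $Z_1,\dots,Z_T$. All observations take finitely many values and are independent given $H$. The $Y_t$ have law $f_H$, where $f_0\ne f_1$ are fixed, rational and strictly positive.

The sender transmits a bit at a stopping time $\tau^2\le T$. A *message* is one of the $2T$ pairs (time, bit). The receiver announces a decision $U$ at a stopping time $\tau^1\le T$, using its observations and any message received so far. Strategies are deterministic.

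This is the timing of Problem P2 in [2]. In the one-way model of [1], messages arrive one step later. Taking horizon $T+1$ there adds one receiver observation and a third message at time $T$, namely silence. This changes the message counts below by one and replaces "odd $T$" by "even $T$", with no other effect.

### B. System cost

For $c^1,c^2\ge0$, the cost is
$$\mathcal J=c^1E\tau^1+c^2E\tau^2+P(U\ne H),$$
and $\mathcal J^*$ is its minimum. An *instance* consists of $T$ in unary, together with the prior, the costs and the receiver's distributions, all rational. It is *stationary* if $p_0=1/2$, both costs are positive, and the $Z_t$ are i.i.d. given $H$.

### C. The sender's likelihood ratio

Let $K=-\log\min_{h,y}f_h(y)$ and $\Lambda_t=\sum_{s\le t}\log\big(f_1(Y_s)/f_0(Y_s)\big)$. The sender's posterior is a strictly monotone function of $\Lambda_t$, whose increments lie in $[-K,K]$. For $\lambda\in[0,1]$, put
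$$\kappa(\lambda)=-\log\sum_y f_0(y)^{1-\lambda}f_1(y)^\lambda,\qquad \mu=-\kappa',$$
$$D_0=\kappa+\lambda\mu,\qquad D_1=\kappa-(1-\lambda)\mu .$$
Under $Q_\lambda$, let the $Y_t$ be i.i.d. with law $e^{\kappa}f_0^{1-\lambda}f_1^\lambda$. This law has divergence $D_h(\lambda)$ from $f_h$. The increments of $\Lambda$ then have mean $\mu$ and variance $\mu'>0$, and $D_0'=\lambda\mu'$, $D_1'=-(1-\lambda)\mu'$. On the first $t$ observations,
$$\frac{dP_0}{dQ_\lambda}=e^{-t\kappa-\lambda\Lambda_t},\qquad \frac{dP_1}{dQ_\lambda}=e^{-t\kappa+(1-\lambda)\Lambda_t}.\tag{1}$$

**Lemma 1.** There are $c_0,C_0>0$ such that, for all $\lambda\in[0,1]$, $t\ge1$ and $|\omega-t\mu(\lambda)|\le c_0\sqrt t$,
$$Q_\lambda(|\Lambda_t-\omega|\le C_0)\ge c_0/\sqrt t.$$

*Proof.* Take $c_0^2\le\min\mu'$. For large $t$, the normal approximation gives the interval mass at least $cC_0/\sqrt t$. The Berry–Esseen error is $O(1/\sqrt t)$, uniformly in $\lambda$. Choose $C_0$ large, and enlarge it again to cover the finitely many remaining $t$. ∎

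### D. Signaling

In effect, a message tells the receiver which test to apply to its own observations.

**Definition 1.** A *menu* is a list of *tests* $j=1,\dots,n$ with nonnegative weights $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$. Write $A_j=\log\alpha_j$ and $B_j=\log\beta_j$. A *request* is a test $\xi$ chosen as a function of $Y_{1:T}$. Its *risk* is $E_0\alpha_\xi+E_1\beta_\xi$.

A sender strategy $\Gamma$ and a labeling of the messages by tests together define a request. Let $F(\Gamma)$ be the least risk over all labelings.

## III. Instances with release times

We first show that a prescribed menu can be realized by an i.i.d. receiver.

**Lemma 2.** Let $T$ be large and odd. Consider a menu with $n\le T$, $\alpha_1=\beta_n=0$ and $\alpha_j+\beta_j>0$ for all $j$, whose nonzero weights lie in $[1,e^{2KT}]$. From factor-two approximations of the weights, one can compute in polynomial time a stationary instance and a number $\theta>0$ with the following property. For every $\Gamma$, the cost under the best receiver strategy lies between $c\theta F(\Gamma)$ and $CT\theta F(\Gamma)$.

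*Proof.* See Appendix A. ∎

Let $C_1,C_2$ be sufficiently large integer constants, and let $T\ge C_2k^2$. Our menus consist of $2k$ consecutive *clusters*, each with two tests, $L$ followed by $R$. Set $\alpha=0$ in the first cluster and $\beta=0$ in the last.

*Gap* $e\in\{1,\dots,2k-1\}$ lies between clusters $e$ and $e+1$. It specifies the $B$-values of cluster $e$ and the $A$-values of cluster $e+1$. At this gap, $\kappa,\mu,D_0,D_1$ are evaluated at $\lambda=\frac14+\frac e{4k}$. For tests $j$ in cluster $e$ and $j'$ in cluster $e+1$, define the *release time* $r$ and *center* $\omega$ of the pair by
$$A_{j'}=\kappa r+\lambda\omega,\qquad B_j=\kappa r-(1-\lambda)\omega.\tag{2}$$
We use two kinds of gap.

- A *plain* gap has an integer parameter $r\in(T-k,T]$. All four pairs have release time $r$ and center $T\mu$.
- A *coupled* gap is used only when $k=C_1k_1$. It has integer parameters $r_L,r_R\in(T-k_1,T]$. With $\delta=\kappa k_1/(\lambda(1-\lambda))$, the pair $LL$ has $(r,\omega)=(r_L,T\mu-\delta)$ and the pair $RR$ has $(r,\omega)=(r_R,T\mu+\delta)$.

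At a coupled gap, (2) gives
$$\begin{aligned}r_{LR}&=(1-\lambda)r_R+\lambda r_L+2k_1>T+k_1,\\ r_{RL}&=(1-\lambda)r_L+\lambda r_R-2k_1>T-3k_1.\end{aligned}\tag{3}$$
It also shows that $A$ increases and $B$ decreases from $L$ to $R$. At every gap,
$$A=TD_0+O(k),\qquad B=TD_1+O(k),\qquad \omega=T\mu+O(k).\tag{4}$$
At coupled gaps the errors in (4) are $O(k_1)$. The implied constants do not depend on $C_1$ or $C_2$. For large $C_2$, therefore, $A$, $-B$ and $\omega$ each increase by at least $10Kk$ from one gap to the next. For large $T$ we obtain a menu that satisfies the conditions of Lemma 2.

The next two lemmas show that small risk is nearly equivalent to giving each cluster a message no earlier than its release times.

**Lemma 3.** Choose one test per cluster, with equal letters across each coupled gap. Suppose the clusters can be given distinct messages, each no earlier than the release times of the chosen pairs at its adjacent gaps. Then $F(\Gamma)\le4k$ for some $\Gamma$.

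*Proof.* A gap with chosen pair $(j,j')$ points right if $\Lambda_r>\omega$, and left otherwise. By (1) and (2), $\alpha_{j'}P_0(\text{right})\le1$ and $\beta_jP_1(\text{left})\le1$. Some cluster has all its adjacent gaps pointing toward it, and the sender knows this by the time of that cluster's message. It sends the earliest such message. Summing over the gaps bounds the risk by $4k$. ∎

**Lemma 4.** There is $c_1>0$ such that the following holds for large $T$. Let $d$ be an integer with $\log^2T\le d\le k$, and with $d\le k_1$ if there are coupled gaps. Suppose a labeled strategy has risk at most $e^{c_1d}$. Call a message *late* if its time exceeds $t_0=T-k-d$. Call a cluster *simple* if exactly one late message has its label in that cluster.

(a) Let $(r,\omega)$ belong to the $RL$ pair of a gap, and let $t_0\le t\le r-d$. For each of the two adjacent clusters, there is an observation sequence with $|\Lambda_t-\omega|\le C_0$ on which the sender stops after $t$ and requests a test in that cluster.

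(b) Suppose both clusters at a coupled gap are simple. Then the labels of their late messages do not form the pair $LR$. If they form $LL$ or $RR$, with release time $r$, then both messages have times greater than $r-d$.

*Proof.* See Appendix B. ∎

## IV. A counterexample to three-threshold rules

Say that a sender strategy *alternates* at time $t$ if there are five histories $y_{1:t}$, none stopped before $t$ and with strictly increasing $\Lambda_t$, on which its decisions are

continue, stop, continue, stop, continue.

A rule with at most three thresholds on the posterior cannot alternate, whatever decisions it attaches to its intervals.

**Theorem 1.** Fix $f_0,f_1$ as in Section II.

(i) Every instance has strategies of cost at most $e^{C\sqrt T}\mathcal J^*$ in which the sender uses a classical two-threshold rule.

(ii) For every large odd $T$, there is a stationary instance in which cost at most $e^{c\sqrt T}\mathcal J^*$ is possible only if the sender alternates at $c\sqrt T$ or more times.

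*Proof.* (i) Let $k=\lceil\sqrt T\rceil$. The sender waits through time $T-k$. At time $T-k+i$ it stops if $\Lambda_{T-k+i}\ge KT(1-2i/k)$, so it stops by time $T$. The stopping time determines $\Lambda_T$ to within $w=O(\sqrt T)$.

The receiver waits until $T$ and inserts this estimate in the centralized likelihood ratio test. Its decision differs from the centralized one only when the two posterior probabilities are within a factor $e^w$. Its error probability is therefore at most $e^w$ times the centralized minimum. The operating cost is at most $T$ times that of any other strategies.

(ii) Let $q$ be the largest multiple of 20 for which $k=3q/2$ satisfies $C_2k^2\le T$, and put $d=q/20$. Use only plain gaps. Gaps $e\equiv1\pmod 3$ are *high* and have release time $T-q+1$. All others have release time $T-k+1$.

The $2q$ clusters adjacent to high gaps can use the last $q$ times. The remaining clusters $3,6,\dots,3q$ can use the preceding $q/2$ times. Lemma 3 thus gives risk at most $4k$. By Lemma 2, for small $c$, cost at most $e^{c\sqrt T}\mathcal J^*$ implies $F(\Gamma)\le e^{c_1d}$.

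Apply Lemma 4(a) to the high gaps at time $T-q-d$. Their adjacent clusters take at least $2q$ of the $2q+2d$ messages after that time.

Next apply it to gap $3i$ at time $t_0$, for each $1\le i<q$. This gives a sequence that sends a late message labeled in cluster $3i$. At most $2d$ of these $q-1$ distinct messages come after $T-q-d$. The others occupy the $q/2$ times in $(t_0,T-q-d]$. Hence at least $q/2-1-2d=\Omega(\sqrt T)$ times carry two of them.

Let $t$ be such a time, with clusters $3i<3i'$. The two stopping histories have $\Lambda_t$ within $C_0+Kk$ of the centers of gaps $3i$ and $3i'$. Lemma 4(a) also gives continuing histories with $\Lambda_t$ within $C_0$ of the centers of the high gaps $3i-2$, $3i+1$ and $3i'+1$. Successive centers are at least $10Kk$ apart, so the strategy alternates at $t$. ∎

*Discussion.* Near the center of a high gap the sender needs more observations, while between two such centers it can stop earlier. The last messages are almost all taken, so most of the earlier times must serve two separated regions at once.

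## V. Hardness of finding good strategies

Coupled gaps add a choice between $L$ and $R$. Changing from $L$ to $R$ along a run of coupled gaps costs an extra late message, so a run can store a Boolean variable.

**Theorem 2.** Fix $f_0,f_1$ as in Section II. For some $c>0$, given a stationary instance and a rational $v>0$, it is NP-hard to distinguish
$$\mathcal J^*\le v\qquad\text{from}\qquad\mathcal J^*>e^{cT^{1/4}}v.$$
Moreover, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds sender thresholds that, with the best receiver strategy, have cost at most $e^{cT^{1/4}}\mathcal J^*$.

*Proof.* See Appendix C. ∎

## VI. An algorithm with the matching exponent

Let $P^*$ be the least error probability over all strategies. Since $\mathcal J^*\ge c^1+c^2+P^*$ and operating costs never exceed $T(c^1+c^2)$, it suffices to approximate $P^*$. We assume that $T$ is large. For bounded $T$, ignoring the sender loses at most the constant factor $e^{KT}$ in error probability.

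**Definition 2.** A *schedule* $\sigma$ is a set of tests, each with a deadline. $F(\sigma)$ is the least risk of a request $\xi\in\sigma$ such that each event $\{\xi=j\}$ is determined by the observations up to the deadline of $j$.

In this section, let $d=\lceil T^{1/4}\log T\rceil$ and $S=\lceil C_3T^{1/4}\rceil$, with $C_3$ large. Put $T_0=0$ and $T_s=T-(S-s)d$ for $1\le s\le S$. *Stage* $s$ consists of the $n_s=T_s-T_{s-1}$ times in $(T_{s-1},T_s]$. A *grid schedule* gives each of its tests $j$ a deadline $T_{s_j}$ with $s_j\ge1$. Write $N_s(\sigma)=\#\{j\in\sigma:s_j\ge s\}$.

**Lemma 5.** In polynomial time one can find either an error-free test based on $Z_{1:T}$ alone, or a number $\theta>0$ and a menu of $n=O(T)$ receiver tests with $0\le A_j,B_j\le CT$, such that:

(a) if the receiver applies the requested test, its error probability is at most $\theta$ times the risk;

(b) some grid schedule $\sigma^*$ has $\theta F(\sigma^*)\le CP^*$ and
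$$N_s(\sigma^*)\le 2(T-T_s)+2d+2,\qquad 1\le s\le S.\tag{5}$$

*Proof.* See Appendix D. ∎

We next replace the risk by a geometric condition. Let $\mathcal L=\{0,1/T,\dots,1\}$ and
$$\mathcal C=\{(u,v):(1-\lambda)u+\lambda v\ge\kappa(\lambda)\text{ for all }\lambda\in\mathcal L\}\subset[0,\infty)^2.$$

**Definition 3.** A *trajectory* is a sequence $(u_s,v_s)_{s=0}^S$ that starts at the origin and has its $s$th increment in $n_s\mathcal C$. Test $j$ *catches* it at level $\gamma$ if $u_{s_j}>A_j-\gamma$ and $v_{s_j}>B_j-\gamma$. Otherwise the trajectory *escapes* $j$. A grid schedule is *$\gamma$-safe* if every trajectory is caught by one of its tests.

**Lemma 6.** A $\gamma$-safe grid schedule has $F(\sigma)\le e^{\gamma+CS\log T}$. Any other grid schedule has $F(\sigma)\ge e^{\gamma-CS\log T}$.

*Proof.* See Appendix E. ∎

The constraints (5) are hard to meet simultaneously, but a weighted sum of them can be minimized.

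**Lemma 7.** Let $\gamma$ be an integer with $|\gamma|=O(T)$, and let $\pi_1,\dots,\pi_S\ge0$ be rational. A polynomial-time algorithm returns a $(\gamma+1)$-safe schedule or reports failure. If a $\gamma$-safe schedule exists, the algorithm succeeds, and the value of $\sum_s\pi_sN_s$ on its output is at most the value on every $\gamma$-safe schedule.

*Proof.* See Appendix F. ∎

**Lemma 8.** Given a list of $\gamma$-safe schedules with average counts $\bar N_s$, one can find in polynomial time a single $\gamma$-safe schedule with $N_s\le\bar N_s+O(S\log T)$ for all $s$.

*Proof.* See Appendix G. ∎

**Theorem 3.** Fix $f_0,f_1$ as in Section II. For every instance with $T\ge2$, a deterministic polynomial-time algorithm finds strategies of cost at most $\exp(CT^{1/4}\log T)\,\mathcal J^*$. The sender uses at most four thresholds at each time.

*Proof.* We use the following form of the multiplicative weights method [12]. Suppose an oracle, given any convex combination of $S$ linear constraints, returns a point that satisfies the combination and has all residuals bounded in absolute value by $\rho\ge1$. Then $O(\rho^2\log S)$ calls yield points whose average violates each constraint by at most 1.

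Apply this to (5), with the oracle of Lemma 7 and $\rho=O(T)$, for each integer $|\gamma|\le CT$. Take the least $\gamma$ for which the method succeeds. By Lemmas 5–7, $\gamma\le\log F(\sigma^*)+O(S\log T)$. Lemmas 8 and 6 then give a schedule $\sigma$ and an integer $w=O(T^{1/4}\log T)$ with
$$\theta F(\sigma)\le e^{O(S\log T)}P^*,\qquad N_s(\sigma)\le2(T-T_s+w).$$

Move every deadline $w$ steps earlier. The sender can meet the new deadlines by prefixing $w$ fixed symbols to its observations and using the old request. The prefix has probability at least $e^{-Kw}$ under each hypothesis, so the risk grows by at most a factor $e^{Kw}$.

For every $t$, at most $2(T-t)$ deadlines are now $t$ or later. Taking the tests in order of decreasing deadline, we can give them distinct messages no earlier than their deadlines. Label unused messages arbitrarily, and let the receiver wait until $T$ and apply the requested test. Some sender strategy then achieves error probability at most $e^{O(T^{1/4}\log T)}P^*$.

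Finally, compute the sender's best response to this receiver by backward induction. The sender's alphabet is fixed, so its posterior takes polynomially many values. The best response has the four-threshold form by [1, Theorem 2], [2, Theorem 2]. ∎

## VII. Discussion and conclusions

For a fixed sender model, the worst-case ratios to the optimal cost are as follows.

| Restriction | Worst-case ratio |
|---|---|
| At most two or three thresholds | $\exp(\Theta(T^{1/2}))$ |
| Four thresholds found in polynomial time, if $\mathrm P\ne\mathrm{NP}$ | $\exp(T^{1/4+o(1)})$ |
| Four thresholds, unlimited computation [1], [2] | $1$ |

Thus the number of thresholds in [1] cannot be lowered. Unless $\mathrm P=\mathrm{NP}$, its structural result also cannot be turned into an efficient method of global optimization, even on a single link. Conditional independence makes the static two-sensor problem easy, but the sequential problem remains hard.

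These results concern relative cost. In the lower-bound instances, the receiver's alphabet grows with $T$, and the optimal error probability and operating costs are very small. We make no claim about additive approximation or about a receiver whose model is also fixed. The upper bounds cover only one sender and one receiver. A factor $\log T$ remains between the exponents in Theorems 2 and 3.

## Appendix A. Proof of Lemma 2

For $p,q>0$, let $R(p,q)=\sum_{z=1}^{n-1}\min(p\alpha_{z+1},q\beta_z)$. Then
$$\min_j(p\alpha_j+q\beta_j)\le R(p,q)\le n\min_j(p\alpha_j+q\beta_j).\tag{6}$$
For the upper bound, terms with $z<j$ are at most $p\alpha_j$, and the others are at most $q\beta_j$. For the lower bound, let $j$ be the first $z$ with $q\beta_z\le p\alpha_{z+1}$, or $j=n$ if there is none. The terms $z=j-1$ and $z=j$ equal $p\alpha_j$ and $q\beta_j$. A missing term corresponds to a zero weight.

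Let $g_0(z)$ and $g_1(z)$ be the given approximations of $\alpha_{z+1}$ and $\beta_z$. They are at most $G=2e^{2KT}$. Put $\eta=2^{-C'T}$ for a large integer $C'$, and $\zeta=\eta^2$. The receiver's alphabet consists of the numerals $1,\dots,n-1$ and two signs, one for each hypothesis. Given $H=h$:

- numeral $z$ has probability $\zeta\eta g_h(z)$;
- the wrong sign has probability $\zeta^2$;
- the correct sign has the remaining probability, which is at least $1-1/(2T)$.

A sequence with sign counts $a,a'$ and $s$ numerals has probability at most $\zeta^{T+|a-a'|}(\eta G)^s$ under one of the hypotheses. Sequences with $a\ne a'$ or $s\ge3$ therefore contribute at most
$$3^T\zeta^T\big(\zeta+(n\eta G)^3\big)\le\zeta^T\eta e^{-KT}$$
to the least error probability.

Since $T$ is odd, every other sequence has $a=a'$ and $s=1$. For each numeral $z$ there are $N=T\binom{T-1}{(T-1)/2}$ such sequences. Each has probability $\zeta^T\eta g_h(z)$ times a factor in $[1/2,1]$. Put $\theta=N\zeta^T\eta$. The contribution of these sequences is within constant factors of $\theta\sum_mR(P_0(m),P_1(m))$, where $m$ runs over the messages that are sent.

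Each such message has probability at least $e^{-KT}$ under both hypotheses, so $F(\Gamma)\ge e^{-KT}$. Choose positive costs $c^1,c^2\le\theta e^{-KT}/T$. The lemma now follows from (6), because stopping early cannot lower the receiver's error probability. All numbers have polynomial length. ∎

## Appendix B. Proof of Lemma 4

**Step 1: Two auxiliary laws.** Let $c_1=\frac12\min_{[1/4,3/4]}\kappa$. Fix a pair $(j,j')$ at gap $e$ and a time $t$ with $t_0\le t\le\min(T,r-d)$. Let $\mathcal E=\{|\Lambda_t-\omega|\le C_0\}$. By (4), $|\omega-t\mu|=O(k)$, which is at most $c_0\sqrt t$ for large $C_2$. Lemma 1 gives $Q_\lambda(\mathcal E)\ge c_0/\sqrt T$.

Let $\tilde P_h$ draw $Y_{1:t}$ from $Q_\lambda(\cdot\mid\mathcal E)$ and the remaining observations from $f_h$. By (1) and (2),
$$\frac{d\tilde P_0}{dP_0}\le C\sqrt T\,e^{-\kappa d}\alpha_{j'},\qquad \frac{d\tilde P_1}{dP_1}\le C\sqrt T\,e^{-\kappa d}\beta_j.$$
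The bound on the risk gives $\tilde E_0\alpha_\xi=o(\alpha_{j'})$ and $\tilde E_1\beta_\xi=o(\beta_j)$. Hence
$$\tilde P_0(\xi\ge j')=o(1),\qquad\tilde P_1(\xi\le j)=o(1).\tag{7}$$

By the separation between gaps, clusters beyond $e+1$ are requested with $\tilde P_0$-probability $o(e^{-10Kk})$. Likewise, clusters before $e$ are requested with $\tilde P_1$-probability $o(e^{-10Kk})$. The two laws are within a factor $e^{K(T-t)}\le e^{2Kk}$ of each other. Under both, therefore, $\xi$ lies in cluster $e$ or $e+1$ with probability $1-o(1)$.

**Step 2: Part (a).** Here $j'=j+1$. The two laws agree on $Y_{1:t}$, so by (7) the event $\{\tau^2\le t\}$ has probability $o(1)$ under both. With probability $1-o(1)$, the sender thus stops after $t$ and requests cluster $e$ under $\tilde P_0$, and cluster $e+1$ under $\tilde P_1$. This gives the two sequences.

**Step 3: Part (b).** Let $(j,j')$ be the labels of the two late messages, forming $LL$, $RR$ or $LR$. Take $t=\min(T,r-d)\ge T-2k_1$. We first show that stopping by time $t_0$ is unlikely.

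On $\mathcal E$ we have $|\Lambda_t-t\mu|=O(k_1)$. Let $\mathcal G=\{|\Lambda_{t_0}-t_0\mu|\le Ck_1\}$, with $C$ large but independent of $C_1$. On $\mathcal E\setminus\mathcal G$, a sum of at most $2k$ increments deviates from its mean by at least $k_1$. Hoeffding's inequality gives
$$Q_\lambda(\mathcal E\setminus\mathcal G)\le2e^{-ck_1^2/k}=o(T^{-1/2}).$$

Every test has $A\ge TD_0-O(k_1)$ or $B\ge TD_1-O(k_1)$, according to its side of the gap. Applying (1) at time $t_0$ therefore gives
$$e^{c_1d}\ge Q_\lambda(\mathcal G,\ \tau^2\le t_0)\,\exp\big(k\min(D_0,D_1)-O(k_1)\big).$$
For large $C_1$ the last exponent is at least $2c_1k_1$, so this probability is also $o(T^{-1/2})$. Thus $Q_\lambda(\tau^2\le t_0\mid\mathcal E)=o(1)$.

By Step 1, with probability $1-o(1)$ the sender uses the late message labeled $j$ under $\tilde P_0$, and the one labeled $j'$ under $\tilde P_1$. A message with time at most $t$ has the same probability under both laws. Both times must therefore exceed $t$. For $LR$, (3) gives $t=T$, so this is impossible. For $LL$ and $RR$ we have $t=r-d$. ∎

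## Appendix C. Proof of Theorem 2

We use the following result of Feige [8]. Consider formulas in conjunctive normal form in which each clause has exactly three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses.

**Step 1: Construction.** Let the formula have $m$ clauses, with $m$ large. Put
$$W=6m,\qquad s_l=2m+\tfrac32W(l-1),\qquad k_1=s_{m+1},\qquad k=C_1k_1,\qquad d=\lfloor\varepsilon m/11\rfloor.$$
Let $T$ be the least odd integer with $T\ge C_2k^2$, so $T=\Theta(m^4)$. Clause $l$ has two release times,
$$r_l^{\rm true}=T-s_{l+1}+1,\qquad r_l^{\rm false}=T-s_l-W+1.$$

Give each variable its own run of $5W+6$ consecutive clusters. The runs use at most $2k_1$ clusters in total. The $5(W+1)$ gaps inside a run are coupled. Divide them into five consecutive groups of $W+1$, one for each occurrence of the variable, with the positive occurrences first.

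The gaps of a positive occurrence in clause $l$ have $(r_L,r_R)=(r_l^{\rm true},r_l^{\rm false})$. For a negative occurrence, exchange the two values. The $W$ clusters enclosed by a group are the *inner clusters* of that occurrence. All remaining gaps are plain, with release time $T-k+1$.

**Step 2: Satisfiable formulas.** Choose $L$ throughout the run of each true variable, and $R$ throughout the run of each false variable. The runs contain $18m/5\le4m$ clusters that are not inner. Give them messages in the last $2m$ times.

For clause $l$, select a true literal. Its $W$ inner clusters take the $W/2$ times starting at $r_l^{\rm true}$. The other $2W$ inner clusters of the clause take the $W$ times starting at $r_l^{\rm false}$. Clusters outside the runs take the unused messages in the last $k$ times. Lemma 3 gives risk at most $4k$.

**Step 3: Formulas far from satisfiable.** Suppose some labeled strategy has risk at most $e^{c_1d}$. By Lemma 4(a) at $t=t_0$, each of the $2k$ clusters labels a late message. There are $2k+2d$ late messages, so at most $2d$ clusters are not simple.

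Call a variable *clean* if all clusters in its run are simple. By Lemma 4(b), the letters along such a run have the form $R\cdots RL\cdots L$, where either part may be empty. Declare a clean variable true exactly when some gap of a positive occurrence has type $LL$. Since positive occurrences come first, every gap of a false literal of a clean variable either has type $RL$ or has release time $r_l^{\rm false}$, where $l$ is its clause. Assign the other variables arbitrarily.

At most $10d<\varepsilon m$ clauses contain a variable that is not clean. Hence some violated clause $l$ has three clean variables.

Consider the $3Wl$ inner clusters of clauses $1,\dots,l$. All but at most $6d$ of them are simple and have two simple neighbors. Such a cluster cannot have type $RL$ at both of its gaps, so one gap has type $LL$ or $RR$. The release time of that gap is at least $r_l^{\rm false}$. For clause $l$ this holds because its literals are false, and for earlier clauses both release times are larger.

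By Lemma 4(b), all these clusters have messages after time $r_l^{\rm false}-d$. Counting the available messages,
$$3Wl-6d\le2(s_l+W+d)=4m+3Wl-W+2d.$$
This gives $W\le4m+8d<6m$, a contradiction.

**Step 4: Conclusion.** The least risk is at most $4k$ in the first case and exceeds $e^{c_1d}$ in the second, where $d=\Theta(T^{1/4})$. Lemma 2 transfers this gap to $\mathcal J^*$, losing only a polynomial factor.

Given sender thresholds, the message probabilities can be computed in polynomial time by a recursion over the symbol counts of $Y_{1:t}$. So $F(\Gamma)$ can be computed within a factor two. An algorithm that found thresholds with the stated guarantee would therefore distinguish the two cases. ∎

## Appendix D. Proof of Lemma 5

**Step 1: The menu.** Round each finite log-likelihood ratio of each $Z_t$ to a multiple of $1/T$, with error at most $1/T$, and retain infinite values. The sum takes polynomially many values, and its laws can be computed by convolution. List all threshold tests on this sum, including the two constant tests. Give them the weights
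$$\alpha_j=p_0P_0(\text{decide }1),\qquad\beta_j=(1-p_0)P_1(\text{decide }0).$$
The sum is accurate to within 1, so restricting the receiver to these tests loses at most a factor $e$.

Let $\rho=\min_j(\alpha_j+\beta_j)$. If $\rho=0$ we are done. Otherwise every request has risk at least $e^{-KT}\rho$, and a constant request has risk $\rho$. An optimal strategy therefore never uses a test with $\alpha_j+\beta_j>e^{KT}\rho$. Delete such tests.

Put $\theta=e^{-KT}\rho$, and round each weight up to the form $2^i\theta$ with $i\ge0$. This multiplies risks by at most 4. Divide the weights by $\theta$ and remove duplicate pairs. By monotonicity, $O(T)$ tests remain, and (a) holds.

An optimal labeled strategy gives a schedule in which each label has the time of its latest message as its deadline. This *original* schedule has at most two deadlines at each time and satisfies $\theta F\le4eP^*$.

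**Step 2: Replacing early deadlines.** Take $\Delta=\lceil C\sqrt T\rceil$ with $C$ large. Divide the menu into $\nu\le\Delta/2$ consecutive *bins*, within each of which both $A$ and $B$ vary by at most $\Delta\kappa(1/2)$.

A request for $j$ can be replaced using $\Delta$ fresh observations. Request the last test of $j$'s bin if their log-likelihood ratio is positive, and the first test otherwise. By (1), this sign points to the wrong hypothesis with probability at most $e^{-\Delta\kappa(1/2)}$. The expected weights are therefore at most $2\alpha_j$ under $H=0$ and $2\beta_j$ under $H=1$.

Let $I=\lceil\log_2\nu\rceil$. In round $i=0,\dots,I-1$, consider the window
$$V_i=(T-(2i+2)\Delta,\ T-(2i+1)\Delta].$$
Choose the $2^i$ bins with the most original deadlines in $V_i$. Delete their original entries with deadlines in $V_i$, and add both end tests of each chosen bin with deadline $T-2i\Delta$.

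In round $I$, add the end tests of all bins with deadline $T-2I\Delta$. Delete all original entries with deadline at most $T-(2I+1)\Delta$. A test that now has several deadlines keeps the latest.

Only original entries are deleted, so each request is replaced at most once. The risk at most doubles.

**Step 3: Counting.** For $i<I$, the window $V_i$ retains at most
$$2\Delta(1-2^i/\nu)\le2\Delta-2^{i+2}$$
original entries. Consider the last $t$ times, and let $i\le I$ be the largest index with $2i\Delta<t$. These times contain at most $2^{i+2}-2$ added entries. They also contain $V_0,\dots,V_{i-1}$, whose original entries fall short of two per time by at least $2^{i+2}-4$ in total. So the last $t$ times contain at most $2t+2$ deadlines.

All deadlines now exceed $T-(2I+1)\Delta$, which is at least $T_1-d$ for large $C_3$. Round them up to the grid. Each moves by less than $d$, the risk does not increase, and (5) follows. ∎

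## Appendix E. Proof of Lemma 6

The function $\lambda'\mapsto(1-\lambda')D_0(\lambda)+\lambda'D_1(\lambda)$ is the tangent to the concave function $\kappa$ at $\lambda$. Hence $(D_0(\lambda),D_1(\lambda))\in\mathcal C$.

Conversely, an affine majorant of $\kappa$ on $[0,1]$ lies above the tangent at a point where it is closest to $\kappa$. Since $\kappa''$ is bounded, every point of $\mathcal C$ dominates some $(D_0(\lambda),D_1(\lambda))$ up to $O(T^{-2})$ in each coordinate.

Write $\ell_s=\Lambda_{T_s}-\Lambda_{T_{s-1}}$.

**Safe schedules.** The sender chooses the largest $\lambda_s\in\mathcal L$ with $n_s\mu(\lambda_s)\le\ell_s$, or $\lambda_s=0$ if there is none. Applying (1) at $\lambda$ and at $\lambda+1/T$ gives
$$P_h(\lambda_s=\lambda)\le Ce^{-n_sD_h(\lambda)},\qquad h=0,1.$$
At the endpoints, use $D_0(0)=D_1(1)=0$.

The sender follows the trajectory with increments $n_s(D_0(\lambda_s),D_1(\lambda_s))$ and requests the first test that catches it. Each stopped sequence $\lambda_1,\dots,\lambda_s$ contributes at most $2C^Se^\gamma$ to the risk. There are at most $S(T+1)^S$ such sequences.

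**Other schedules.** Take an escaping trajectory. Choose $\lambda_s$ so that its $s$th increment dominates $n_s(D_0(\lambda_s),D_1(\lambda_s))$, up to a total error $O(1/T)$. Let $Q$ draw the stages independently, with stage $s$ drawn from $Q_{\lambda_s}$ conditioned on $|\ell_s-n_s\mu(\lambda_s)|\le C_0$.

By Lemma 1 and (1), for events determined by stage $s$,
$$P_0\ge(C\sqrt T)^{-S}e^{-u_s}Q,\qquad P_1\ge(C\sqrt T)^{-S}e^{-v_s}Q.$$
The trajectory escapes each $j\in\sigma$, so
$$\alpha_jP_0(\xi=j)+\beta_jP_1(\xi=j)\ge(C\sqrt T)^{-S}e^\gamma Q(\xi=j).$$
Summing over $j$ completes the proof. ∎

## Appendix F. Proof of Lemma 7

Subtract $\gamma$ from every $A_j$ and $B_j$. An *entry* is a test $j$ together with a stage $s_j$. A trajectory *passes left* of it if $u_{s_j}\le A_j$, and *passes right* of it if $v_{s_j}\le B_j$.

**Step 1: Cuts.** If a trajectory escapes a schedule, there is a *cut* $z\in\{0,\dots,n\}$ such that it passes right of all entries $j\le z$ and left of all entries $j>z$.

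To see this, let $z$ be the largest entry that it does not pass on the left, or $z=0$ if there is none. Suppose it does not pass right of some entry $i\le z$. Then $u_{s_z}>A_z\ge A_i$ and $v_{s_i}>B_i\ge B_z$. Both coordinates are nondecreasing, so whichever of $i,z$ has the later deadline catches it, a contradiction.

Since $(0,K),(K,0)\in\mathcal C$, truncating both coordinates of each increment at $Kn_s$ preserves an escaping trajectory. We may therefore require $u_S,v_S\le M$ for any $M\ge KT$. Take $M=KT+1$. Add boundary entries $0$ and $n+1$ at stage $S$, with $B_0=A_{n+1}=M$.

**Step 2: Inference rules.** Let $\varphi=(s,\lambda,h)$, with $\lambda\in\mathcal L$, denote the inequality $(1-\lambda)u_s+\lambda v_s\le h$. We call $\lambda$ its *slope* and $h$ its *offset*.

Let $i<i'$ be entries, and let $\Sigma$ be a set of entries strictly between them. Say that $\Sigma$ *settles* the claim $\langle i,i',\varphi\rangle$ if no trajectory satisfying $\varphi$ passes right of $i$ and of an initial segment of $\Sigma$, while passing left of the rest of $\Sigma$ and of $i'$. The following rules are valid.

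- **R1.** The empty set settles $\langle i,i',(0,\lambda,h)\rangle$ if $h<0$.
- **R2.** If $\Sigma$ settles $\langle i,j,\varphi\rangle$ and $\Sigma'$ settles $\langle j,i',\varphi\rangle$, then $\Sigma\cup\{j\}\cup\Sigma'$ settles $\langle i,i',\varphi\rangle$.
- **R3.** A set that settles $\langle i,i',\varphi'\rangle$ also settles $\langle i,i',\varphi\rangle$, where $\varphi=(s,\lambda,h)$ and $\varphi'$ is any of the following, possibly with its offset increased:
  - $(s-1,\lambda,h-n_s\kappa(\lambda))$;
  - a convex combination of $\varphi$ with $u_s\le A_{i'}$, provided $s\le s_{i'}$;
  - a convex combination of $\varphi$ with $v_s\le B_i$, provided $s\le s_i$.

By Step 1, any set that settles the *root claim* $\langle0,n+1,(S,1,M)\rangle$ is safe. We next show that these rules derive the root claim for every safe schedule $\sigma$ that is minimal under inclusion.

**Step 3: A tree of polygons.** Start with the node $(0,n+1)$. Split each node $(i,i')$ at an interior entry $j\in\sigma$ with the latest deadline, giving children $(i,j)$ and $(j,i')$. Nodes without interior entries are leaves.

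Attach to the root the set $U_S=(-\infty,M]^2$. Within a node, move backward in time by the Minkowski sum $U_{s-1}=U_s+(-n_s\mathcal C)$. Continue to the stage of the splitting entry, or to stage 0 at a leaf. When a node with set $U$ is split at $j$, its children start at stage $s_j$ with the sets $U\cap\{u\le A_j\}$ and $U\cap\{v\le B_j\}$.

Thus $U_s$ consists of the points from which some continuation ends in $(-\infty,M]^2$ and passes each ancestor's splitting entry on the side where the node lies. It is a downward-closed convex polygon whose edge normals have the form $(1-\lambda,\lambda)$ with $\lambda\in\mathcal L$. Its support function $h_s(\lambda)=\max_{U_s}((1-\lambda)u+\lambda v)$ satisfies $h_{s-1}=h_s-n_s\kappa$ on $\mathcal L$. We need two facts.

*At a leaf, $h_0(\lambda)<0$ for some $\lambda\in\mathcal L$.* Otherwise the origin lies in $U_0$, and some trajectory passes all the ancestors' splitting entries on the required sides. Every other entry lies beyond one of these and has a deadline no later. By monotonicity the trajectory escapes it too, contradicting safety.

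*At a split, $U$ contains a point with $u>A_j$ and $v>B_j$.* By minimality, some truncated trajectory is caught by $j$ alone. Consider an ancestor's splitting entry $j'>j$. Then $v_{s_{j'}}\ge v_{s_j}>B_j\ge B_{j'}$, so the trajectory must pass left of $j'$. The case $j'<j$ is symmetric. The trajectory's point at stage $s_j$ therefore lies in $U$.

By the second fact, the highest point of $U$ on the line $u=A_j$ is $(A_j,B_j+y)$ with $y>0$. The rightmost point on the line $v=B_j$ is $(A_j+x,B_j)$ with $x>0$. Choose supporting slopes $\lambda^-,\lambda^+\in\mathcal L$ at these two points, respectively. Applying each supporting inequality to the other point gives
$$\lambda^-\ge\frac{x}{x+y}\ge\lambda^+.\tag{8}$$

The left child's support function equals the parent's on $[\lambda^-,1]$. On $[0,\lambda^-]$ it is affine, with value $A_j$ at 0. Similarly, the right child's equals the parent's on $[0,\lambda^+]$ and is affine on $[\lambda^+,1]$, with value $B_j$ at 1.

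**Step 4: Deriving the root claim.** We prove the following statement from the leaves upward. At each node and each of its stages $s$, entries of $\sigma$ divide the node into consecutive blocks with slopes $\lambda_1\ge\lambda_2\ge\cdots$ such that, for each $a$, the rules derive that the entries inside block $a$ settle its claim with inequality $(s,\lambda_a,h_s(\lambda_a))$.

For a leaf at stage 0, use R1 with a single block. The passage from stage $s-1$ to stage $s$ is the first case of R3.

At a split, the left child's blocks with slopes below $\lambda^-$ form a final segment ending at $j$. They can be merged into one block of slope $\lambda^-$, as follows. Start from the inequality of slope $\lambda^-$. Combine it with $u_{s_j}\le A_j$ to reach the slope of the segment's first block, and separate that block by R2. Repeat on the remainder. This is possible because the slopes are nonincreasing, and it gives the correct offsets because the child's support function is affine on $[0,\lambda^-]$.

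In the same way, merge the right child's initial blocks with slopes above $\lambda^+$ into one block of slope $\lambda^+$. All blocks now use the parent's support function. By (8), the concatenated slopes are nonincreasing, which completes the induction.

At the root, $h_S\equiv M$. The same merging, using $u_S\le M$, derives the root claim.

**Step 5: Computation.** Passing to level $\gamma+1$ subtracts 1 from all $A_j,B_j$. Subtract 1 also from $M$ and from every offset in the derivation above. Each use of R1 then has offset below $-1$.

The derivation has polynomially many steps, and its offsets are $O(T)$ in absolute value. Each operation in R3 is nondecreasing and 1-Lipschitz in $h$. We may therefore round the offsets upward to a grid of inverse-polynomial spacing, with total error below 1, and keep a valid derivation at level $\gamma+1$.

There are now polynomially many claims. Give entry $j$ the weight $\sum_{s\le s_j}\pi_s$, and compute the least weight of a derivable settling set for each claim, in order of increasing $i'-i$. Rule R2 uses shorter intervals. For fixed $i,i'$, rule R3 is a reachability computation in a graph of polynomial size.

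Any set obtained for the root claim is $(\gamma+1)$-safe. Every $\gamma$-safe schedule contains a minimal one, which is derivable. This gives the bound on the weight. ∎

## Appendix G. Proof of Lemma 8

**Step 1: Gluing.** Divide the menu into consecutive pieces. On each piece, copy any one of the listed schedules. Then include the first and last test of every piece with deadline $T$. We claim that the result is safe.

Suppose a trajectory escapes, and take its cut $z$ from Step 1 of Appendix F. Let $i\le z<i'$ be the nearest piece ends, omitting either one if it does not exist. Then $v_S\le B_i-\gamma$ and $u_S\le A_{i'}-\gamma$. So the trajectory escapes every test $j\le i$ and every test $j\ge i'$, whatever its deadline. Any tests strictly between $i$ and $i'$ lie in the interior of one piece. The trajectory therefore escapes one of the listed schedules, a contradiction.

**Step 2: Choosing the pieces.** We follow the halving method of [11]. Each piece carries a probability vector over the list, and we keep the $S$ expected total counts equal to $\bar N_s$. Start with one piece and the uniform vector.

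Move to a basic feasible solution of the linear system for the pieces not yet fixed. This system has one equation per piece and $S$ further equations, so at most $S$ pieces remain fractional. Fix the others. Halve each fractional piece with more than one test, giving both halves its vector, and repeat.

After $\lceil\log_2n\rceil$ rounds there are at most $1+S\lceil\log_2n\rceil$ pieces, and every fractional piece is a single test. Such a test is a piece end, so it needs no choice of schedule. Gluing adds at most two entries per piece. Since $n=O(T)$, each count is at most $\bar N_s+O(S\log T)$. ∎

## References

[1] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," arXiv:1403.3126, 2014.

[2] A. Nayyar and D. Teneketzis, "A sequential problem in decentralized detection with communication," arXiv:0910.5264. Journal version in *IEEE Trans. Inform. Theory*, vol. 57, no. 8, 2011. Statements are cited from the arXiv version.

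[3] A. Nayyar and D. Teneketzis, "Decentralized detection with signaling," *Proc. MTNS*, 2010, arXiv:1005.3062.

[4] A. Wald, *Sequential Analysis*. Wiley, 1947.

[5] D. Teneketzis and Y. C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, 1987.

[6] R. R. Tenney and N. R. Sandell Jr., "Detection with distributed sensors," *IEEE Trans. Aerospace Electron. Systems*, vol. 17, no. 4, 1981.

[7] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Trans. Automatic Control*, vol. 30, no. 5, 1985.

[8] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[9] D. Chakrabarty, P. Goyal and R. Krishnaswamy, "The non-uniform k-center problem," arXiv:1605.03692, 2016.

[10] P. Gokhale, J. M. Keil and D. Mondal, "Improved and generalized algorithms for burning a planar point set," arXiv:2209.13024, 2022.

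[11] N. Alon and A. Graur, "Efficient splitting of measures and necklaces," arXiv:2006.16613, 2020.

[12] S. Arora, E. Hazan and S. Kale, "The multiplicative weights update method: a meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

[13] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inform. Theory*, vol. 20, no. 4, 1974.

[14] L. Guibas, J. Hershberger, D. Leven, M. Sharir and R. E. Tarjan, "Linear-time algorithms for visibility and shortest path problems inside triangulated simple polygons," *Algorithmica*, vol. 2, 1987.
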